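# The exact error of maximum-entropy off-policy evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary distribution can be estimated by maximizing entropy subject to a flow constraint on finitely many features. This program is used for off-policy evaluation (OPE) in average-reward Markov decision processes (MDPs) and for computing invariant densities of dynamical systems. We determine its rate of convergence for chaotic dynamics. For every exponentially mixing Lipschitz map of a torus with a positive Lipschitz invariant density, features of resolution $m$ leave a relative-entropy error of order $1/\ln m$, unless an explicit variance vanishes. Replacing entropy by another smooth convex divergence does not help. For expanding circle maps with random resets, we find the exact constants and the exact dependence on the mixing time. We also give a lower bound for arbitrary fixed features. Finally, we show that a different solution of the same constraints is nearly as accurate as the best approximation in the exponential family. For analytic densities, this lowers the resolution needed for accuracy $\delta$ from $\exp(\Theta(1/\delta))$ to $O(\ln(1/\delta))$.

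## 1 Introduction

Many OPE methods for long-horizon problems estimate the stationary distribution of the target policy and then average the reward under it (Liu et al., 2018; Nachum et al., 2019). In a large state space, stationarity can be imposed only against a limited set of test functions. Many distributions pass these tests, so a regularizer is used to select one.

Lazić et al. (2020) select the distribution of maximum entropy. Their error bound assumes that rewards and feature dynamics are both linear. As they point out, it then holds for every feasible distribution, so it says nothing about the selection rule. The same program was proposed for invariant densities by Ding (1998), and its convergence was studied by Bose and Murray (2006, 2007). To our knowledge, its rate has not been determined. One might expect it to be fast when the dynamics, reward and stationary density are all smooth.

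We show that for chaotic dynamics the rate is logarithmic, even with unlimited data. The constraints leave the distribution free below the scale $1/m$. Dynamics with Lyapunov exponent $\lambda$ magnify that scale to order one in $k=\lambda^{-1}\ln m$ steps. A bias of size $t$ inserted below the resolution can therefore gain order $t$ in entropy at the largest scale, while costing only order $t^2$ at each of the $k$ intermediate scales. The optimizer chooses $t$ of order $1/k$.

Our results are as follows.

- The rate is $1/\ln m$ under exponential mixing, in any dimension. The lower bound extends to other convex regularizers (Theorem 3.2).
- For expanding circle maps, we obtain exact asymptotics for the relative entropy, the total variation error, and the bias for every Lipschitz reward (Theorem 3.3).
- Features chosen without knowledge of the dynamics cannot avoid the problem (Theorem 3.4).
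- A self-consistent version of the estimator does avoid it. As a special case, Ulam's method converges at rate $(\ln m)/m$ for all the systems in Theorem 3.2 (Theorem 3.5).

The lower bounds concern the program with exact dynamics. The implementation of Lazić et al. substitutes a fitted linear model. For state aggregation, our results show that this substitution is an exponential improvement, even though the linear model is wrong.

## 2 Preliminaries

**Problem definition.** Fix a target policy $\pi$. Let $P$ be its state transition kernel, $r(s)$ its bounded expected reward, and $\mu_\pi$ its stationary distribution. We write $q(f)=\int f\,dq$, so the average reward is $J_\pi=\mu_\pi(r)$. Ratios of measures denote densities, and $\|q-q'\|_1=\sup_{|f|\le1}|q(f)-q'(f)|$.

Let $\nu$ be a reference distribution, such as the uniform distribution or the stationary distribution of the behavior policy. We assume that $g_\pi=\ln(\mu_\pi/\nu)$ is bounded.

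**Feature constraints.** Let $\mathcal F$ be the span of the constants and finitely many bounded features $\phi(\cdot,\pi)$. A distribution $q\ll\nu$ is *feasible* if
$$q(f)=q(Pf)\qquad\text{for all }f\in\mathcal F. \tag{1}$$
The estimator is given the exact $P$ and $r$, so the errors below contain no sampling error.

**Deterministic dynamics with resets.** Our rates concern the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and a closed-loop map $T$. With $Uf=f\circ T$, let
$$Pf=\gamma\,Uf+(1-\gamma)\mu_0(f),\qquad \gamma=e^{-1/\kappa},\quad \kappa\in(0,\infty]. \tag{2}$$
The system follows $T$ and restarts from $\mu_0$ with probability $1-\gamma$. For finite $\kappa$, the kernel contracts total variation by $e^{-1/\kappa}$, which is the form of mixing used by Lazić et al. The case $\kappa=\infty$ has no resets.

The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. Positive constants $C,c$ may change between lines and never depend on $m$.

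## 3 Off-policy evaluation

### 3.1 Maximum-entropy stationary distribution estimation

The estimator is
$$\hat\mu=\arg\min\{\mathrm{KL}(q\|\nu): q\text{ feasible}\},\qquad \hat J=\hat\mu(r). \tag{3}$$
For uniform $\nu$, this is problem (4)–(5) of Lazić et al. (2020).

For bounded $u$ and $f\in\mathcal F$, define the Bellman residual $R^u_f=u-\mu_\pi(u)-f+Pf$, and set
$$\Phi(u)=\min_{f\in\mathcal F}\ln\mu_\pi\big(e^{R^u_f}\big),\qquad \mathcal E(u)=\inf_{f\in\mathcal F}\|R^u_f\|_\infty .$$
The following lemma, proven in Appendix A, holds for any kernel. It is an application of I-projection duality (Csiszár, 1975).

**Lemma 3.1.** *We have*
$$\Phi(u)=\max_{q\text{ feasible}}\{q(u)-\mu_\pi(u)-\mathrm{KL}(q\|\mu_\pi)\}.$$
*The maximizer is $e^{R-\Phi(u)}\mu_\pi$, where $R$ is the optimal residual. For $u=-g_\pi$ it is $\hat\mu$, and*
$$\mathrm{KL}(\mu_\pi\|\hat\mu)=\Phi(-g_\pi)=\mathrm{KL}(\mu_\pi\|\nu)-\mathrm{KL}(\hat\mu\|\nu), \tag{4}$$
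$$t(\hat J-J_\pi)\le\Phi(-g_\pi+tr)-\Phi(-g_\pi)\qquad(t\in\mathbb R). \tag{5}$$
*Moreover, $|\hat J-J_\pi|\le \mathcal E(g_\pi)\,\mathcal E(r)$.*

Thus the features must approximate the *value function* of $g_\pi$. Representing $g_\pi$ itself is not enough.

**Example.** Let $T$ double the angle on the circle, with no resets and $\mu_\pi$ uniform. Let $r=\pm1$ according to the first binary digit of the position around the circle, and let $\nu\propto e^r$. Aggregate the states into $2^k$ equal cells, $k\ge1$. Both $r$ and $g_\pi$ belong to $\mathcal F$.

The function $R=\frac1{k+1}\sum_{j=0}^kU^jr$ is a residual $R^r_f$. The distribution proportional to $e^R\mu_\pi$ makes the first $k+1$ digits i.i.d., so it is feasible and therefore optimal. Hence
$$\hat J-J_\pi=\tanh\frac1{k+1}.$$
With $2^{20}$ features, the error is still about $0.048$.

### 3.2 OPE error analysis

We use two assumptions.

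**Assumption A1 (Exponential mixing).** The map $T$ is Lipschitz and preserves a distribution $\mu$. Both $\mu$ and $\nu$ have positive Lipschitz densities, and
$$|\mathrm{Cov}_\mu(a,U^kb)|\le Ce^{-ck}\|a\|_{\rm Lip}\|b\|_{\rm Lip}.$$

**Assumption A2 (Features of resolution $m$).** The spaces $\mathcal F=\mathcal F_m$ satisfy, for all Lipschitz $a$, all $f\in\mathcal F_m$ and all $y$,
$$\inf_{f'\in\mathcal F_m}\|a-f'\|_\infty\le \frac{C\|a\|_{\rm Lip}}m,\qquad \|f(\cdot+y)-f\|_2\le C\sqrt{m|y|}\,\|f\|_2 .$$

Assumption A1 covers smooth expanding maps and smooth Anosov diffeomorphisms that preserve a smooth volume. It implies that $\mu$ is the only absolutely continuous invariant distribution of $T$. Without resets, $\mu_\pi=\mu$ gives the average reward from almost every initial state. Assumption A2 covers the Fourier basis of order $m$ and aggregation into $m^d$ equal cubes.

Write $g=\ln(\mu/\nu)$, and define the long-run covariance
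$$\sigma(a,b)=\lim_{k\to\infty}\frac1k\mathrm{Cov}_\mu\Big(\sum_{j<k}U^ja,\ \sum_{j<k}U^jb\Big),\qquad\sigma^2(a)=\sigma(a,a).$$

**Theorem 3.2 (Logarithmic rate).** *Let A1 and A2 hold, let $\kappa=\infty$, and let $m$ be sufficiently large.*

*(a) For every Lipschitz reward, $\mathrm{KL}(\mu\|\hat\mu)+|\hat J-J_\pi|\le C/\ln m$.*

*(b) If $\sigma^2(g)>0$, then $\mathrm{KL}(\mu\|\hat\mu)\ge c/\ln m$. For the reward $r=-g$, also $\hat J-J_\pi\ge c/\ln m$.*

*(c) More generally, let $h$ be convex on $[0,\infty)$ and $C^2$ on $(0,\infty)$, and let $r=-h'(\mu/\nu)$. If $\sigma^2(r)>0$, then every minimizer $q$ of $\nu(h(q/\nu))$ over feasible distributions satisfies $q(r)-J_\pi\ge c/\ln m$.*

The proof is in Appendix B. It constructs an exactly feasible perturbation of $\mu$ that is spread over order $\ln m$ time steps.

On the circle we can identify the constants. Let $\lambda=\mu(\ln|T'|)$, and define
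$$N_m=\frac\kappa2\Big(m^{2/(\lambda\kappa)}-1\Big)\quad(\kappa<\infty),\qquad N_m=\frac{\ln m}{\lambda}\quad(\kappa=\infty).$$

**Theorem 3.3 (Exact error).** *Let $T$ be a $C^2$ circle map with $|T'|>1$. Let $\nu$ and $\mu_0$ have positive Lipschitz densities, and let A2 hold. Let $m\to\infty$ with $\kappa=\kappa_m\in[c_0\ln m,\infty]$, where $c_0>0$ is fixed. Then for every Lipschitz reward,*
$$N_m\,\mathrm{KL}(\mu_\pi\|\hat\mu)\to\frac{\sigma^2(g)}2,\qquad N_m(\hat J-J_\pi)\to-\sigma(g,r),$$
$$\sqrt{N_m}\,\|\hat\mu-\mu_\pi\|_1\to\mathbf E\,|\mathcal N(0,\sigma^2(g))|.$$

The proof is in Appendix C. Here $\sigma^2(g)>0$ as soon as $g-\mu(g)$ has a nonzero sum along one periodic orbit. In that case, and without resets, accuracy $\delta$ uniformly over rewards bounded by one requires resolution $\exp(\Theta(\delta^{-2}))$.

**Remark 1.** The proof also gives
$$\min_{f\in\mathcal F_m}\mu_\pi\big((R_f^r)^2\big)=\frac{\sigma^2(r)+o(1)}{N_m}.$$
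To first order, the best mean squared Bellman error equals the variance of the average reward along a single orbit of length $N_m$.

The next theorem, proven in Appendix D, removes Assumption A2. On $\mathbb T^2$, consider the analytic maps
$$T_\vartheta(x,y)=\big(2x,\ 2y+\vartheta(2\sin x-\sin2x)\big),\qquad\vartheta\in[0,1],$$
with uniform resets, reward $r=\cos y$ and reference $\nu\propto e^{\cos y}$. The stationary distribution is uniform for every $\vartheta$.

**Theorem 3.4 (Arbitrary features).** *There are absolute constants $C,c$ with the following property. For every $\kappa\ge60$, every $m\ge2$ and every feature space of dimension at most $m$, some $\vartheta\in[0,1]$ gives*
$$\hat J-J_\pi\ \ge\ \mathrm{KL}(\mu_\pi\|\hat\mu)\ \ge\ \frac c\kappa\,m^{-C/\kappa}.$$

For large $m$, taking $\kappa=\ln m$ gives an error of order at least $1/\ln m$. Accuracy $c/(2\kappa)$ requires exponentially many features in the mixing time. This holds even if $r$ and $g_\pi$ are among the features.

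### 3.3 Self-consistent estimation

For $f\in\mathcal F$, let $q_f=e^f\nu/\nu(e^f)$. This distribution minimizes $\mathrm{KL}(\cdot\|\nu)$ among those *with the same feature expectations*. Instead of optimizing over the whole feasible set, we look for a feasible $q_f$.

If the feature dynamics are linear, meaning $P\mathcal F\subseteq\mathcal F$, then $\hat\mu$ has this form. Otherwise the two estimators generally differ.

To allow bounded parameters and inexact constraints, fix a convex set $\mathcal B\subseteq\mathcal F$. For $f\in\mathcal B$ and $\eta\ge0$, call $q_f$ *$\eta$-self-consistent* if
$$(q_f-q_fP)(f-f')\le\eta\qquad\text{for all }f'\in\mathcal B. \tag{6}$$
For $\eta=0$ and $f$ in the interior of $\mathcal B$, this is exactly (1). Define the approximation error
$$\epsilon_{\mathcal B}=\inf_{f'\in\mathcal B,\ z\in\mathbb R}\|g_\pi-f'-z\|_\infty .$$

**Theorem 3.5 (Self-consistent estimation error).** *If $\mathcal B$ is nonempty and compact, a $0$-self-consistent distribution exists. Every $\eta$-self-consistent $q$ satisfies the following.*

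*(a) For any kernel $P$, we have $\|q-qP\|_1\le2\epsilon_{\mathcal B}+\sqrt{2\eta}$. If $P$ contracts total variation by $e^{-1/\kappa}$ with $\kappa<\infty$, then*
$$\|q-\mu_\pi\|_1\le(1+\kappa)\big(2\epsilon_{\mathcal B}+\sqrt{2\eta}\big).$$

*(b) Let A1 and A2 hold with $\kappa=\infty$ and $m\ge2$. Let $\mathcal B=\{f\in\mathcal F_m:\|f\|_\infty\le b\}$ for a fixed $b>\|g\|_\infty$. For every $\delta\in(0,1]$ with $\delta\ge\epsilon_{\mathcal B}+\sqrt\eta$,*
$$\|q-\mu\|_1\le C\delta\ln(m/\delta).$$

*(c) Let A1 hold with $\kappa=\infty$, and aggregate into $m^d$ equal cubes, $m\ge2$. Exactly one distribution of the form $q_f$ is feasible, and it satisfies $\|q_f-\mu\|_1\le C(\ln m)/m$.*

The proof is in Appendix E. For Fourier features and analytic $g$, we have $\epsilon_{\mathcal B}\le Ce^{-cm}$. Part (b) with $\eta=0$ then gives exponentially small error for all bounded rewards, on systems where (3) has error of order $1/\ln m$.

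**Remark 2.** For state aggregation, fit a linear feature model by least squares under $\nu$, and use it in place of $P$ in (3). The result is the distribution in part (c). In the setting of Theorem 3.3 with $\kappa=\infty$ and $\sigma^2(g)>0$, the fitted model gives total variation error $O((\ln m)/m)$, while the true dynamics give $\Theta((\ln m)^{-1/2})$.

## 4 Related work

**Maximum-entropy estimation.** When the true moments are prescribed, convergence is governed by approximation of the log-density (Barron and Sheu, 1991). Constraint (1) prescribes only relations between moments. The closest work on this version is that of Ding (1998), Bose and Murray (2006, 2007) and Lazić et al. (2020), which includes the exponential form of the solution and convergence results. We are not aware of an earlier matching rate or exact asymptotic.

**Dual approaches to batch RL.** Minimizing a divergence subject to flow constraints underlies the DICE family (Nachum et al., 2019; Nachum and Dai, 2020). Theorem 3.2(c) applies to this formulation with a linear critic and unrestricted weights. It does not apply when the weights are also confined to a parametric class. The product bound in Lemma 3.1 is an analogue of the double robustness of entropy balancing (Zhao and Percival, 2017).

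**Bellman error.** The contrast between (3) and (6) resembles that between residual minimization and projected fixed points (Scherrer, 2010). Wang et al. (2023) relate the roughness of value functions to the ratio $\ln(1/\gamma)/\lambda$, which also appears in $N_m$. Our exact constants rely on the martingale decomposition of Gordin (1969).

**Projected fixed points.** The estimator in Section 3.3 is a stationary entropy-based moment closure in the sense of Levermore (1996). For OPE, van der Laan and Kallus (2026) iterate the corresponding KL projection and show that approximating the density ratio suffices. Their main analysis uses the strict KL contraction provided by discounting, and they also treat an undiscounted analogue. We share their use of data processing, but need no strict contraction. In particular, Theorem 3.5 covers invertible maps, which preserve relative entropy.

**Ulam's method.** For uniform $\nu$, Theorem 3.5(c) concerns Ulam's discretization. For piecewise expanding interval maps, Li (1976) proved convergence and Keller (1982) obtained the rate $(\ln m)/m$. Froyland (1998) approached higher dimensions through mixing properties of the discretized chains. Our bound requires mixing only of the original system, together with a positive Lipschitz density.

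## 5 Conclusion and future work

For chaotic dynamics, maximizing entropy under feature flow constraints converges logarithmically. The cause is the selection rule, since the same constraints also admit a far more accurate solution.

Several cases remain open. We have not identified the constant in higher dimensions, and we do not treat singular stationary distributions. Our results are at the population level: sampling error can enter Theorem 3.5 through $\eta$, but we have not studied its optimal size. The fitted-model estimator with features other than aggregation also remains to be analyzed for these systems.

## A Proof of Lemma 3.1 (dual objective)

Modulo null functions, $\{Pf-f:f\in\mathcal F\}$ is a finite-dimensional space. Each nonzero element has $\mu_\pi$-mean zero, so it is positive on a set of positive measure. The convex objective defining $\Phi$ therefore tends to infinity along every ray, and it attains its minimum.

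Let $R$ be the optimal residual. The first-order condition says that $q^*=e^{R-\Phi(u)}\mu_\pi$ is feasible. Every feasible $q$ has $q(u)-\mu_\pi(u)=q(R)$, so
$$q(u)-\mu_\pi(u)-\mathrm{KL}(q\|\mu_\pi)=\Phi(u)-\mathrm{KL}(q\|q^*).$$
This proves the variational formula.

Since $\mathrm{KL}(q\|\nu)=\mathrm{KL}(q\|\mu_\pi)+q(g_\pi)$, the maximizer for $u=-g_\pi$ is $\hat\mu$. Taking $q=\mu_\pi$ and $q=\hat\mu$ in the last display gives (4). Using $\hat\mu$ as a competitor for $u=-g_\pi+tr$ gives (5).

Finally, Hoeffding's lemma gives $\Phi(-g_\pi)\le\mathcal E(g_\pi)^2/2$. By Pinsker's inequality, $\|\hat\mu-\mu_\pi\|_1\le\mathcal E(g_\pi)$. The product bound follows because $\hat J-J_\pi=(\hat\mu-\mu_\pi)(R_f^r)$ for every $f\in\mathcal F$. ∎

## B Proof of Theorem 3.2 (logarithmic rate)

### B.1 Preliminaries

Inner products and $L^p$ norms of functions are taken under $\mu$. The norms are equivalent to their Lebesgue counterparts. Let $L$ be the adjoint of $U$. It preserves means, contracts every $L^p$ norm, and satisfies $LU=I$.

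Define
$$\|a\|_*=\|a\|_2+\sup_{y\ne0}|y|^{-1/2}\|a(\cdot+y)-a\|_2 .$$
Then $\|a\|_*\le C\|a\|_{\rm Lip}$, and A2 gives $\|f\|_*\le C\sqrt m\|f\|_2$ on $\mathcal F_m$.

Let $a^\delta$ be the convolution of $a$ with a smooth probability kernel of radius $\delta\le1$. It satisfies
$$\begin{aligned}\|a-a^\delta\|_2+\delta\|\nabla a^\delta\|_2&\le C\sqrt\delta\,\|a\|_*,\\ \|a^\delta\|_2&\le C\delta^{-d/2}\|a\|_1,\\ \|a^\delta\|_{\rm Lip}&\le C\delta^{-d-1}\|a\|_1.\end{aligned} \tag{7}$$
Apply A1 to $a^\delta$ and $b^\delta$, with $\delta=e^{-c'k}$ for a small $c'$. This gives
$$|\mathrm{Cov}_\mu(a,U^kb)|\le Ce^{-ck}\|a\|_*\|b\|_*. \tag{8}$$

We also use the clipped function $[a]_\delta=\max(-1,\min(1,a/\delta))$, which satisfies
$$\|[a]_\delta\|_*\le\|a\|_*/\delta,\qquad\langle a,[a]_\delta\rangle\ge\|a\|_1-\delta. \tag{9}$$

Let $\psi(x)=e^x-1-x$ and $\psi^*(z)=(1+z)\ln(1+z)-z$. Residuals have $\mu_\pi$-mean zero, so
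$$e^{\Phi(u)}-1=\min_f\mu_\pi\big(\psi(R_f^u)\big).$$
For $z\ge-1$,
$$\psi(x)\ge xz-\psi^*(z)+\big(e^{x/2}-\sqrt{1+z}\big)^2,\qquad\psi^*(z)\le z^2. \tag{10}$$
The first inequality is $p\ln(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$ with $p=1+z$ and $q=e^x$.

### B.2 Upper bound

Let $u$ be Lipschitz with $\mu(u)=0$. Put $\Lambda=\max(2,\mathrm{Lip}\,T)$ and $k=\lfloor\ln m/(2\ln\Lambda)\rfloor$. The function $a=\sum_{j<k}(1-j/k)U^ju$ satisfies
$$\|a\|_{\rm Lip}\le Ck\sqrt m,\qquad u-a+Ua=\frac1k\sum_{j=1}^kU^ju .$$
By A2, some $f\in\mathcal F_m$ has $\|f-a\|_\infty\le Ck/\sqrt m$. Its residual is uniformly bounded and, by A1, has squared $L^2$ norm at most $C/k$. Hence $0\le\Phi(u)\le C/k$. Part (a) follows from (4) and from (5) with $t=\pm1$.

### B.3 Lower bound

**An inverse inequality.** We first show that every $f\in\mathcal F_m$ with $\mu(f)=0$ satisfies
$$\|f\|_2\le Cm^{d/2}\ln m\,\|f-Uf\|_1. \tag{11}$$
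Normalize $\|f\|_2=1$. Using (7) at radius $c/m$ gives $\|f\|_1\ge2\delta$, where $\delta=c'm^{-d/2}$. By (8) and (9),
$$\delta\le\langle f-U^nf,[f]_\delta\rangle+\langle U^nf,[f]_\delta\rangle\le n\|f-Uf\|_1+Ce^{-cn}m/\delta .$$
For $n=\lceil C'\ln m\rceil$ with $C'$ large, the last term is at most $\delta/2$. This proves (11).

**A feasible perturbation.** Let $r$ be as in part (c), and let $u=r-\mu(r)$. Define
$$Y=L^k\sum_{j=0}^{2k}U^ju=\sum_{j=1}^kL^ju+\sum_{j=0}^kU^ju .$$
Then $\mu(Y)=0$, $\|Y\|_\infty\le Ck$ and $\|Y\|_2^2\le Ck$. Also $\langle u,Y\rangle\to\sigma^2(r)$ as $k\to\infty$, and
$$Y-LY=U^ku-L^{k+1}u.$$

Let $V=\{f-Uf+z:f\in\mathcal F_m,\ z\in\mathbb R\}$. Write $v\in V$ in this form with $\mu(f)=0$. Since $z=\mu(v)$, we have $\|f-Uf\|_1\le2\|v\|_1$. By (8) and (11),
$$|\langle v,Y\rangle|=|\langle f,U^ku\rangle-\langle U^{k+1}f,u\rangle|\le Ce^{-ck}\|f\|_*\le\|v\|_1/m,$$
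provided $k=\lceil C''\ln m\rceil$ with $C''$ large.

By the Hahn–Banach theorem, the functional $\langle\cdot,Y\rangle$ on $V$ is represented by a function $H$ with $\|H\|_\infty\le1/m$. Then $Y'=Y-H$ is orthogonal to $V$. For $0\le t\le c/k$ we have $|tY'|\le1/2$, so $q_t=(1+tY')\mu$ is a feasible probability distribution.

**Comparing objectives.** Let $D(q)=\nu(h(q/\nu))$. The ratios $q_t/\nu$ lie in a fixed compact subset of $(0,\infty)$. For large $m$, Taylor's theorem gives
$$D(q_t)\le D(\mu)-t\langle u,Y'\rangle+Ct^2\|Y'\|_2^2\le D(\mu)-\tfrac t2\sigma^2(r)+Ct^2k .$$
Taking $t$ to be a small multiple of $1/k$ yields $D(q_t)\le D(\mu)-c/k$. For a minimizer $q$, convexity now gives
$$q(r)-\mu(r)\ge D(\mu)-D(q)\ge c/k .$$
This proves (c). Taking $h(x)=x\ln x-x$ and using (4) proves (b). ∎

## C Proof of Theorem 3.3 (exact error)

### C.1 Preliminaries

We use the following standard facts about $C^2$ expanding circle maps (see Baladi, 2000).

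- There is an invariant distribution $\mu$ with a positive Lipschitz density $\rho$.
- For Lipschitz $u$, $\|L^ju-\mu(u)\|_{\rm Lip}\le Ce^{-cj}\|u\|_{\rm Lip}$. In particular, A1 holds.
- Distortion is bounded: for each inverse branch $s\mapsto s_I$ of $T^n$, the function $s\mapsto\ln|(T^n)'(s_I)|$ is $C$-Lipschitz, uniformly in $n$ and $I$.

For $\gamma<1$, we have $\mu_\pi/\mu=(1-\gamma)\sum_{j\ge0}\gamma^jL^j(\mu_0/\mu)$. Hence
$$\|\mu_\pi/\mu-1\|_{\rm Lip}+\|g_\pi-g\|_{\rm Lip}=O(1/\ln m). \tag{12}$$
This is trivial for $\gamma=1$.

Let $u$ be Lipschitz with $\mu(u)=0$. All estimates below are uniform over bounded sets of such $u$. Following Gordin (1969), set
$$v=\sum_{j\ge1}L^ju,\qquad\xi=u+v-Uv .$$
Then $\xi$ is Lipschitz and $L\xi=0$. The functions $U^j\xi$ are therefore bounded reverse martingale differences, and $\sigma^2:=\sigma^2(u)=\|\xi\|_2^2$. If $\sigma^2=0$, then $u=Uv-v$ sums to zero along every periodic orbit, which proves the criterion stated after the theorem.

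Applying this decomposition and Azuma's inequality to $\ln|T'|-\lambda$ gives, for each fixed $\alpha>0$,
$$\mu\big(\big|\ln|(T^n)'|-n\lambda\big|>\alpha n\big)\le Ce^{-cn}. \tag{13}$$

For $k$ of order $\ln m$, define
$$N(k)=\sum_{j<k}\gamma^{-2j},\qquad w_j=\frac{\gamma^{-j}}{N(k)},\qquad Z=\sum_{j<k}w_jU^j\xi .$$
Since $k/\kappa$ is bounded, $N(k)$ is of order $k$ and $w_j=O(1/k)$. Orthogonality and Azuma's inequality give
$$\|Z\|_2^2=\frac{\sigma^2}{N(k)},\quad\|Z\|_\infty\le C,\quad\mu(|Z|^3)=O(k^{-3/2}),\quad\mu(|Z|>\tfrac12)\le2e^{-ck}. \tag{14}$$

Fix $\varepsilon\in(0,1/4)$ and put
$$k_-=\lfloor(1-3\varepsilon)\lambda^{-1}\ln m\rfloor,\qquad k_+=\lceil(1+3\varepsilon)\lambda^{-1}\ln m\rceil .$$
Summing the geometric series shows that
$$|N(k_\pm)/N_m-1|\le C_1\varepsilon+o(1), \tag{15}$$
with $C_1$ independent of $\varepsilon$. Other constants in C.2 and C.3 may depend on $\varepsilon$.

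### C.2 Upper bound

Let $k=k_-$ and $b_j=\gamma^j\big(1-\sum_{i\le j}w_i\gamma^{-i}\big)$. These numbers lie in $[0,1]$ and satisfy
$$1-b_0=w_0,\qquad\gamma b_{j-1}-b_j=w_j,\qquad b_{k-1}=0 .$$
Let $\chi$ equal one below $1-2\varepsilon$, equal zero above $1-\varepsilon$, and be linear in between. Define
$$\chi_j=\chi\Big(\frac{\ln|(T^j)'|}{\ln m}\Big),\qquad a=\sum_{j<k}b_j\chi_jU^j\xi-v .$$

By the chain rule and expansion, $|(\ln|(T^j)'|)'|\le C|(T^j)'|$. So the derivative of $\chi_jU^j\xi$ is at most $Cm^{1-\varepsilon}$ almost everywhere on $\{\chi_j>0\}$, and it vanishes almost everywhere on the complement. By A2, some $f\in\mathcal F_m$ satisfies $\|f-a\|_\infty\le Ckm^{-\varepsilon}$.

A direct calculation gives
$$u-a+\gamma Ua=(1-\gamma)Uv+\sum_{j<k}w_j\chi_jU^j\xi+\gamma\sum_{j=1}^{k-1}b_{j-1}(U\chi_{j-1}-\chi_j)U^j\xi .$$
The arguments of $\chi$ in $U\chi_{j-1}$ and $\chi_j$ differ by $\ln|T'|/\ln m$. Hence $|U\chi_{j-1}-\chi_j|=O(1/k)$, and the whole expression is uniformly bounded.

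On the set where $|(T^k)'|\le m^{1-2\varepsilon}$, all cutoffs equal one and the expression is $Z+O(1/k)$. By (13), the complement has measure at most $Ce^{-ck}$.

The residual $R=R_f^u$ is $u-f+\gamma Uf$ centered under $\mu_\pi$. By (12), the centering constant is $O(1/k)$. Thus $R$ is uniformly bounded and $\|R-Z\|_2=O(1/k)$. Using $\psi(R)\le R^2/2+C|R|^3$ together with (12) and (14), we obtain
$$\Phi(u)\le\frac{\sigma^2}{2N(k_-)}+O(k^{-3/2}). \tag{16}$$

### C.3 Lower bound

**Lemma C.1.** *If $f\in\mathcal F_m$ has $\mu(f)=0$ and $R=R_f^u$ satisfies $\|R\|_1+\|R_+\|_2\le C$, then $\|f\|_2+\|R\|_2\le C\ln m$.*

*Proof.* We have $R=u-f+\gamma Uf+\mu(R)$. Hence $\gamma Uf-f\le B:=R_++C$, and iteration gives
$$\gamma^nU^nf-f\le\sum_{j<n}U^jB .$$
Multiply by the nonnegative function $U^nf_++f_-$ and integrate. Since $\|f_\pm\|_*\le\|f\|_*$, the two cross terms are controlled by (8), and
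$$\big(\gamma^n-Cme^{-cn}\big)\|f\|_2^2\le Cn\|f\|_2 .$$
Take $n=\lceil C'\ln m\rceil$ with $C'$ large. Then $me^{-cn}\to0$, while $\gamma^n$ is bounded below. ∎

**Lemma C.2.** *For $f\in\mathcal F_m$ and $k=k_+$, we have $|\langle f,U^{k-1}\xi\rangle|\le Cm^{-c}\|f\|_2$.*

*Proof.* Let $n=\lceil(1+2\varepsilon)\lambda^{-1}\ln m\rceil$ and $\delta=m^{-1-\varepsilon}$. Cut the circle at $T^{-n}(0)$. Each resulting open arc $I$ is mapped by $T^n$ bijectively onto the circle minus $0$. Bounded distortion gives $|I|\le C/|(T^n)'(s)|$ for $s\in I$. By (13), the arcs longer than $\delta$ have total measure at most $Cm^{-c}$.

Let $\bar f$ equal the Lebesgue average of $f^\delta$ on each arc. On the short arcs, the total $L^1$ difference between $f^\delta$ and $\bar f$ is at most $C\delta\|(f^\delta)'\|_1$. On the long arcs, use the Cauchy–Schwarz inequality. Together with (7), this gives
$$\|f-\bar f\|_1\le Cm^{-c}\|f\|_2 .$$

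Next,
$$L^n\mathbf 1_I(s)=\frac{\rho(s_I)}{\rho(s)\,|(T^n)'(s_I)|}.$$
On the circle cut at $0$, this function has supremum and Lipschitz constant at most $C|I|$. Summing over arcs, $L^n\bar f$ has supremum and Lipschitz constant at most $C\|f\|_2$, apart from one jump. Hence $\|L^n\bar f\|_*\le C\|f\|_2$. By (8),
$$|\langle\bar f,U^{k-1}\xi\rangle|=|\langle L^n\bar f,U^{k-1-n}\xi\rangle|\le Ce^{-c(k-1-n)}\|f\|_2 .$$
Since $k-n$ is of order $\ln m$, the lemma follows. ∎

Now let $k=k_+$, and let $R=R_f^u$ be optimal, with $\mu(f)=0$. Comparison with $f=0$ gives $\mu(\psi(R))\le C$. Since $\psi(x)\ge|x|-1$ and $\psi(x)\ge x_+^2/2$, Lemma C.1 applies.

We have $\mu(Z)=0$ and $Z-\gamma LZ=w_{k-1}U^{k-1}\xi$. Therefore
$$\begin{aligned}\langle R,Z\rangle&=\frac1{N(k)}\sum_{j<k}\gamma^{-j}\langle L^ju,\xi\rangle-w_{k-1}\langle f,U^{k-1}\xi\rangle\\&=\frac{\sigma^2}{N(k)}+O(k^{-2}).\end{aligned} \tag{17}$$
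The second equality uses both lemmas, the bound $\gamma^{-j}-1=O(j/k)$, and the exponentially convergent sum
$$\sum_{j\ge0}\langle L^ju,\xi\rangle=\langle\xi+Uv,\xi\rangle=\sigma^2 .$$

Let $\tilde Z=Z\mathbf 1\{|Z|\le1/2\}$. By (14) and Lemma C.1, replacing $Z$ by $\tilde Z$ in (17) has an exponentially small effect. Apply (10), with $\psi^*(z)\le z^2/2+C|z|^3$ for $|z|\le1/2$, to get
$$\mu(\psi(R))\ge\frac{\sigma^2}{2N(k_+)}+\Big\|e^{R/2}-\sqrt{1+\tilde Z}\Big\|_2^2-O(k^{-3/2}). \tag{18}$$
By (12) and (16), the left side is $\Phi(u)+O(k^{-2})$.

### C.4 Combining the bounds

**Relative entropy and bias.** Combine (15), (16) and (18), and let $m\to\infty$ and then $\varepsilon\to0$. This gives $N_m\Phi(u)\to\sigma^2(u)/2$, uniformly on Lipschitz-bounded sets. Both sides are unchanged by adding constants to $u$. By (12),
$$N_m\Phi(-g_\pi+tr)\to\tfrac12\sigma^2(-g+tr)\qquad\text{for every }t .$$
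The case $t=0$ and (4) give the first limit. By (5),
$$\limsup_m\ tN_m(\hat J-J_\pi)\le-t\sigma(g,r)+\tfrac12t^2\sigma^2(r).$$
Letting $t\to0$ from both sides gives the second.

**Total variation.** Take $u=\mu(g_\pi)-g_\pi$. By (15), (16) and (18), the squared norm in (18) is at most $(C_2\varepsilon+o(1))/N_m$, with $C_2$ independent of $\varepsilon$. The Cauchy–Schwarz inequality then bounds $\|e^R-1-\tilde Z\|_1$. Since $\hat\mu/\mu_\pi=e^{R-\Phi(u)}$ and $\Phi(u)=O(1/k)$, we get
$$\sqrt{N_m}\,\Big|\|\hat\mu-\mu_\pi\|_1-\|Z\|_1\Big|\le C_3\sqrt\varepsilon+o(1),$$
with $C_3$ independent of $\varepsilon$.

The summands of $\sqrt{N(k)}Z$, read in reverse order, are martingale differences bounded by $O(k^{-1/2})$. By A1, the sum of their squares has variance $O(1/k)$, and its mean tends to $\sigma^2(g)$. Under these conditions, the martingale central limit theorem (McLeish, 1974) gives convergence in law to $\mathcal N(0,\sigma^2(g))$. Second moments are bounded, so first absolute moments converge. Using (15) and letting $\varepsilon\to0$ proves the third limit.

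**Remark 1.** Take $u=r-\mu(r)$. The residual constructed in C.2 gives the upper bound. The least-squares residual is bounded in $L^2$, so Lemma C.1 and (17) apply to it. The lower bound follows from $\|R\|_2^2\ge2\langle R,Z\rangle-\|Z\|_2^2$ and (12). ∎

## D Proof of Theorem 3.4 (arbitrary features)

All constants here are absolute. Each $T_\vartheta$ preserves the uniform distribution $\mu=\mu_\pi$. Let $u=\cos y$, which equals $-g_\pi$ up to a constant. A half turn in $y$ changes the sign of $u$ and leaves $T_\vartheta$ unchanged, so $Lu=0$. By induction,
$$U^ku=\cos\big(2^ky+\vartheta W(x)\big),\qquad W(x)=2^k\sin x-\sin(2^kx).$$

**Averaging over the dynamics.** If $|a|\le M$, replace the cosine by a complex exponential and expand the square to get
$$\int_0^1\langle a,U^ku\rangle^2\,d\vartheta\le M^2\,\mathbf E_{x,x'}\min\Big(1,\frac2{|W(x)-W(x')|}\Big)\le CM^22^{-k/3}. \tag{19}$$
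For the last step, the event $|\sin x-\sin x'|\le4\cdot2^{-2k/3}$ has probability at most $C2^{-k/3}$. Outside it, $|W(x)-W(x')|\ge2\cdot2^{k/3}$.

By Auerbach's lemma, $\mathcal F$ has, modulo null functions, a basis $(f_i)$ with $\|f_i\|_1=1$ in which every coefficient of $f$ is at most $\|f\|_1$ in absolute value. Set
$$M=2^{k/9},\qquad E=\Big\{\sum_i|f_i|\le M\Big\},\qquad\zeta=\mathbf 1_E\,U^ku .$$
Then $\mu(E^c)\le m/M$. Applying (19) to each $f_i\mathbf 1_E$ and summing shows that, for some $\vartheta$,
$$|\langle f,\zeta\rangle|\le Cm2^{-k/18}\|f\|_1\qquad\text{for all }f\in\mathcal F. \tag{20}$$
Fix this $\vartheta$.

**A test function.** Let $Y=\sum_{j\ge0}\gamma^jL^j\zeta$. Then $Y-\gamma LY=\zeta$ and $\|Y\|_\infty\le2\kappa$. Without the factor $\mathbf 1_E$, this series would be $Y_0=\sum_{j=0}^k\gamma^jU^{k-j}u$, whose terms are orthogonal. Therefore
$$\langle u,Y_0\rangle=\gamma^k/2,\qquad\|Y_0\|_2^2\le\kappa,\qquad\|Y-Y_0\|_2\le2\kappa\sqrt m\,2^{-k/18}.$$

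Write the optimal residual as $R=u-f+\gamma Uf$ with $\mu(f)=0$. Comparison with $f=0$ gives $\|R\|_1\le C$, and hence $\|f\|_1\le C\kappa$. By (20),
$$\langle R,Y\rangle=\langle u,Y\rangle-\langle f,\zeta\rangle\ge\gamma^k/2-C\kappa m2^{-k/18}.$$
For $\kappa\ge60$, we have $\gamma^{-k}2^{-k/18}\le e^{-k/50}$. Choose $k=\lceil C'\ln(\kappa m)\rceil$ with $C'$ large. Then $\langle R,Y\rangle\ge\gamma^k/4$ and $\|Y\|_2^2\le C\kappa$.

Apply (10) with $z=tY$ and $t=c'\gamma^k/\kappa$, for a small $c'$:
$$e^{\Phi(u)}-1\ge\frac{t\gamma^k}4-Ct^2\kappa\ge\frac{c\gamma^{2k}}\kappa\ge\frac c\kappa m^{-C/\kappa}.$$
The last step uses that $\kappa^{1/\kappa}$ is bounded. The same lower bound holds for $\Phi(u)$ after reducing $c$. Finally, Lemma 3.1 gives $\mathrm{KL}(\mu\|\hat\mu)=\Phi(u)$ and $\hat J-J_\pi=\Phi(u)+\mathrm{KL}(\hat\mu\|\mu)$. ∎

## E Proof of Theorem 3.5 (self-consistent estimation error)

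**Existence.** Choose an inner product on $\mathcal F$, and let $G(f)$ represent the functional $f'\mapsto(q_f-q_fP)(f')$. By Brouwer's theorem, the continuous map $f\mapsto\mathrm{Proj}_{\mathcal B}(f-G(f))$ has a fixed point. That point satisfies (6) with $\eta=0$.

**Part (a).** Let $q=q_f$ and $\Delta=\|q-qP\|_1$. The ratio $q/\mu_\pi$ is bounded above and away from zero, and $qP/\mu_\pi$ is bounded. All the following terms are therefore finite. By data processing,
$$\mathrm{KL}(qP\|q)+(qP)\Big(\ln\frac q{\mu_\pi}\Big)=\mathrm{KL}(qP\|\mu_\pi)\le\mathrm{KL}(q\|\mu_\pi)=q\Big(\ln\frac q{\mu_\pi}\Big).$$
Up to a constant, $\ln(q/\mu_\pi)=f-g_\pi$. For any $f'\in\mathcal B$ and $z\in\mathbb R$, Pinsker's inequality and (6) give
$$\frac{\Delta^2}2\le(q-qP)(f-f')+(q-qP)(f'+z-g_\pi)\le\eta+\Delta\|f'+z-g_\pi\|_\infty .$$
Hence $\Delta\le2\epsilon_{\mathcal B}+\sqrt{2\eta}$. Under contraction,
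$$\|q-\mu_\pi\|_1\le\frac{\Delta}{1-e^{-1/\kappa}}\le(1+\kappa)\Delta .$$

**Part (b).** Let $a=q/\mu-1$. Since $\|f\|_\infty\le b$ and $\nu/\mu$ is Lipschitz, A2 gives $\|a\|_*\le C\sqrt m$. We use only the weaker bound $\|a\|_*\le Cm^d$. By (8) and (9),
$$\begin{aligned}\|a\|_1-\delta&\le(q-qP^n)([a]_\delta)+\langle a,U^n[a]_\delta\rangle\\&\le n\Delta+Ce^{-cn}m^{2d}/\delta .\end{aligned}$$
Part (a) gives $\Delta\le2\delta$. Taking $n=\lceil C'\ln(m/\delta)\rceil$ with $C'$ large proves the claim.

**Part (c).** Let $(A_i)$ be the cubes. A distribution that is proportional to $\nu$ on each cube is feasible exactly when its cube masses are stationary for the matrix
$$M_{ij}=\frac{\nu(A_i\cap T^{-1}A_j)}{\nu(A_i)}.$$
A closed class of $M$ corresponds to a union of cubes that is forward invariant up to a null set. By (8), such a union has $\mu$-measure zero or one. So $M$ is irreducible and has a unique stationary vector, which is positive. This gives exactly one feasible $q_f$.

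That distribution is $0$-self-consistent with $\mathcal B=\mathcal F_m$, and $\epsilon_{\mathcal B}\le C/m$. Moreover, $q_f/\nu$ belongs to $\mathcal F_m$ and has $L^2$ norm at most $Cm^{d/2}$. Thus $\|q_f/\mu-1\|_*\le Cm^{(d+1)/2}\le Cm^d$. The argument for part (b), with $\delta=1/m$ and $\Delta\le C/m$, completes the proof. ∎
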